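# THE BEST POSSIBLE EFFICIENCY OF SIGNAL RECOVERY FROM GROUPED DATA

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

A band-limited signal is observed in white noise. The data are divided into disjoint groups, and one real-weighted sum is kept from each group. We ask what fraction of the information about the signal can be retained in the worst case, when the groups are arbitrary measurable sets and the weights are free. With the Nyquist number of groups the answer is exactly 1/2. With $1+\delta$ times that number, the excess over 1/2 is of exact order $1/\log^3(1/\delta)$ as $\delta\to0$. Equal consecutive blocks gain only about $\delta/2$. The optimal order is reached by assigning thin slices of each block to distant groups.

**KEYWORDS:** signal reconstruction, band-limited signals, data grouping, relative efficiency, Nyquist rate, frame bounds

## 1. SIGNAL RECOVERY AND DATA GROUPING

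Let $\mathrm{BL}(\Omega)$ be the class of finite-energy signals with spectrum in $[-\Omega,\Omega]$. Suppose that $f\in\mathrm{BL}(\Omega)$ is sampled with a small step $\tau$ in uncorrelated noise of variance $\sigma^2$. Pawlak and Stadtmüller [1] compress such data by keeping one weighted sum from each block of length $h$. They bound the mean square error of a kernel reconstruction and show that, for suitable $h\to0$, the rate of convergence is preserved.

We study what the grouping itself must cost, whichever rule is used. We work in the white noise limit of the sampling model. A *grouping rule* consists of disjoint measurable sets $G_k\subset\mathbb R$ and real weights $w_k$ of unit $L^2$ norm, with $w_k=0$ outside $G_k$. The grouped data are

$$\hat y_k=\langle f,w_k\rangle+\zeta_k ,$$

where the $\zeta_k$ are uncorrelated, with mean zero and variance $\sigma^2\tau$. The groups need not be intervals, bounded, equal in size or periodically arranged. If $N(R)$ groups meet $[-R,R]$ in positive measure, the *rate* and the *efficiency* of the rule are

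$$\rho=\liminf_{R\to\infty}\frac{\pi N(R)}{2\Omega R},\qquad 
\mathrm{eff}=\inf_{0\ne f\in\mathrm{BL}(\Omega)}\frac{\sum_k|\langle f,w_k\rangle|^2}{\|f\|^2}.$$

The Nyquist rate is $\rho=1$. For Gaussian noise, eff is the smallest fraction of Fisher information retained in any direction. Equivalently, $1/\mathrm{eff}$ is the worst factor by which grouping increases the variance of the least squares estimate of a linear functional of $f$.

If the $w_k$ are normalized translates of one function $w$ by multiples of $h\le\pi/\Omega$, Parseval's formula gives

$$\mathrm{eff}=\min_{|\omega|\le\Omega}\frac{|\hat w(\omega)|^2}{h\|w\|^2},\qquad \hat w(\omega)=\int w(t)e^{-i\omega t}dt. \tag{1}$$

Our question is prompted by two observations.

- (a) At $\rho=1$, the uniform, linear and quadratic weights of [1] have efficiencies $4/\pi^2\approx0.405$, $48/\pi^4\approx0.493$ and $480/\pi^6\approx0.499$. By aliasing at the band edge, no rule made of translates can exceed 1/2 at this rate.
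- (b) Ideal low-pass filtering followed by Nyquist sampling has efficiency 1, but it uses every observation in many sums. One may hope that irregular, widely scattered groups can imitate such a filter while using each observation once.

Earlier work mostly treats prescribed local averages or unconstrained measurements. Sufficient conditions for stable recovery from local averages are given in [2], [3], and the effect of noise is analysed in [4]. The efficiency is the squared cosine of the subspace angle used in generalized sampling [5], [6], and (1) is a standard formula of that theory. Cramér–Rao bounds for sampled and continuous data are compared in [7], without a requirement of disjoint supports. The Balian–Low theorems in [8] give related obstructions for localized generators of shift-invariant spaces. We know of no earlier determination of the best efficiency over all grouping rules.

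## 2. EFFICIENCY OF RECOVERY FROM GROUPED DATA

Let $A(\rho)$ be the supremum of the efficiencies of all grouping rules of rate at most $\rho$. By scaling, it does not depend on $\Omega$.

**Theorem 1** *We have $A(\rho)=0$ for $\rho<1$, and $A(1)=1/2$. There are absolute constants $c,C>0$ such that, for $0<\delta\le1/2$,*

$$\frac12+\frac{c}{\log^3(1/\delta)}\le A(1+\delta)\le\frac12+\frac{C}{\log^3(1/\delta)}. \tag{2}$$

*The lower bound is achieved by the translates of one compactly supported weight.*

The case $\rho<1$ is a density condition of Landau's type [9]. The new assertions are (2) and the bound 1/2 for arbitrary rules. For comparison, equal blocks admit an elementary exact answer. We write $\operatorname{sinc}x=\sin x/x$.

**Proposition 1** *Among rules whose groups are consecutive blocks of a common length $h\le\pi/\Omega$, the largest efficiency is $(1+\operatorname{sinc}\Omega h)/2$. It is attained by the translates of $\cos(\Omega t)\mathbf 1_{[-h/2,h/2)}(t)$.*

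Thus, at the Nyquist rate, half-cosine weights on equal blocks are optimal among all grouping rules, and a doubling of the worst-case variance cannot be avoided. Slightly above that rate, equal blocks cease to be optimal. To reach efficiency $1/2+\eta$ with small $\eta$ they need $\delta\sim2\eta$, whereas the least oversampling needed by a general rule satisfies $\log(1/\delta)\asymp\eta^{-1/3}$. This comparison is asymptotic. Our value of $c$ is small, and the best constants in (2) are not determined.

The upper bounds also apply to a fixed sampling step $\tau\le\pi/\Omega$. Extend the weights of a discrete rule to step functions. Averaging over a step multiplies $\hat f(\omega)$ by $\operatorname{sinc}(\omega\tau/2)$, so the discrete efficiency is at most $A(\rho)/\operatorname{sinc}^2(\Omega\tau/2)$.

## 3. CONSTRUCTION OF EFFICIENT RULES

**Proof of Proposition 1.** Let $\Omega=\pi$. Since $w_k$ is real,

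$$|\langle e^{i\pi t},w_k\rangle|^2\le\max_\vartheta\int_{G_k}\cos^2(\pi t+\vartheta)\,dt=\frac h2(1+\operatorname{sinc}\pi h).$$

Take $f=\chi(t)e^{i\pi t}$, where $\chi$ has spectrum in $[-\beta,0]$. Replacing $\chi$ by its block averages changes $f$ by $O(\beta)\|f\|$ in norm. Letting $\beta\to0$ gives the upper bound. For the cosine weight, $\hat w$ decreases on $[0,\pi]$ and $\hat w(\pi)=\|w\|^2$, so (1) gives equality. ∎

**Proof of the lower bound in (2).** Take $h=1$ and $\Omega=\pi/(1+\delta)$. Put

$$M=\lceil4/\delta\rceil,\qquad \lambda=\sum_{m=1}^M\frac1m,\qquad \alpha=\frac1{30\lambda}.$$

Divide $[0,\alpha)$ into intervals $J_m$ of lengths $\alpha/(m\lambda)$, $1\le m\le M$, and set

$$w(t)=\sin(\pi t)\mathbf 1_{[\alpha,1)}(t)+\alpha\sum_{m=1}^M(-1)^m\mathbf 1_{J_m-m}(t).$$

The integer translates of $w$ live on disjoint sets, the rate is $1+\delta$, and $\|w\|^2\le1/2+\alpha^3$.

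A frequency in $[0,\Omega]$ has the form $\pi-\xi$ with $\pi\delta/2\le\xi\le\pi$. With $\beta(t)=(\pi-\xi)t+\xi/2$,

$$|\hat w(\pi-\xi)|\ge\int w\sin\beta
=B(\xi)-\int_0^\alpha\sin(\pi t)\sin\beta(t)\,dt+\alpha\sum_m\int_{J_m}\sin(m\xi+\beta(t))\,dt,$$

where $B(\xi)=\int_{-1/2}^{1/2}\cos(\pi t)\cos((\pi-\xi)t)\,dt$.

The function $B$ is concave on $[0,\pi]$, with end values $1/2$ and $2/\pi$. Hence $B(\xi)\ge1/2+\xi/25$. On $[0,\alpha)$ we have $0\le\beta\le\pi\alpha+\xi$. Summation by parts in the tail of the sine series gives

$$\sum_{m=1}^M\frac{\sin m\xi}{m}\ge\frac{\pi-\xi}2-\frac{\pi}{M\xi}\ge1-\frac\xi2 .$$

Consequently

$$|\hat w(\pi-\xi)|\ge\frac12+\frac\xi{25}-(\pi+1)\alpha^2(\pi\alpha+\xi)+30\alpha^3\Big(1-\frac\xi2\Big)\ge\frac12+16\alpha^3 .$$

By (1), $\mathrm{eff}\ge1/2+16\alpha^3$. Since $\lambda\asymp\log(1/\delta)$, the bound follows. ∎

## 4. THE UPPER BOUND FOR ARBITRARY RULES

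The idea is that efficiency above 1/2 forces the response of the rule to drop across the band edge. Only distant parts of a common group can produce a sharp drop. We show that these parts must lie mostly near the zeros of a sinusoid, which limits their effect.

Throughout, $\Omega=\pi$, and $\lesssim$ denotes inequality up to an absolute constant. We write $P$ for the orthogonal projection onto the span of the weights.

### 4.1. Reduction to a circle

**Lemma 1** *Let $A(\rho)>a$, let $\rho'>\rho$, and let $D$ be a positive even integer. For arbitrarily large multiples $L$ of $D$, there is a rule on $\mathbb R/L\mathbb Z$ with at most $\rho'L$ groups such that $\|Pf\|^2\ge a\|f\|^2$ for all trigonometric polynomials with frequencies in $[-\pi,\pi]$.*

**Proof.** Take a rule of rate at most $\rho$ and efficiency $a'>a$. Fix a small $\beta>0$, and choose a large $R$ with $N(R)\le2R(\rho+\beta)$. Regard $[-R,R]$ as an arc of a circle of length $L_0=2R(1+\beta)$. On this arc use the nonzero restrictions of the weights, normalized. Divide the rest of the circle into $\lceil2R\sqrt\beta\rceil$ equal intervals with constant weights.

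Let $f$ be $L_0$-periodic with frequencies in $[-\pi+\beta,\pi-\beta]$, and let $\|f\|$ be its norm over a period. Let $\chi$ be the convolution of $\mathbf 1_{[-L_0/2,L_0/2]}$ with the Fejér probability density of bandwidth $\beta$. Then $\chi\ge0$, its translates by multiples of $L_0$ sum to 1, and $\chi\to1$ uniformly on $[-R,R]$ as $R\to\infty$. Thus $\chi f\in\mathrm{BL}(\pi)$ has norm at most $\|f\|$.

Applying the original rule to $\chi f$ shows that the squared error of projecting $f$ on $[-R,R]$ is at most $(1-a'+o(1))\|f\|^2$. On the remaining intervals it is at most $\beta\|f\|^2$, by the Poincaré and Bernstein inequalities. Finally, rescale the circle to the largest multiple $L$ of $D$ not exceeding $L_0(1-\beta/\pi)$. Taking $\beta$ small and $R$ large completes the proof. ∎

These polynomials form a space of dimension $L+1$. Hence $A(\rho)=0$ for $\rho<1$.

It remains to prove the upper bound in (2) for small $\delta$. This also gives $A(1)\le1/2$, and equality then follows from Proposition 1.

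Put $\Lambda=\log(1/\delta)$ and suppose that $A(1+\delta)>1/2+\eta$ with $\eta\ge\Lambda^{-3}$. We must show that $\eta\lesssim\Lambda^{-3}$. Apply Lemma 1 with $a=1/2+\eta$, $\rho'=1+2\delta$, and $D\ge1/\delta$ a power of two.

From now on, integrals, norms and the measure $|\cdot|$ refer to the probability measure $dt/L$ on the circle, and the $w_k$ are normalized accordingly. Lengths and distances keep their usual meaning. We write $\|f\|_V=\|f\mathbf 1_V\|$ and $e_\omega(t)=e^{i\omega t}$ for $\omega\in(2\pi/L)\mathbb Z$. A *cell* is an interval $[m,m+1)$, and an *$l$-arc* is an interval $[ml,(m+1)l)$, with $m$ an integer.

The kernel of $P$ is $P(s,t)=\sum_kw_k(s)w_k(t)$. Since the groups are disjoint, *the kernel $|P(s,t)|$ also defines an orthogonal projection.*

### 4.2. Two consequences of counting dimensions

Let $Q$ be the projection onto frequencies in $[-\pi,\pi]$, and let $Q^\perp=1-Q$. Put $U=2P-1$, $S=2Q-1$ and

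$$T=\tfrac12(SU+US)=QUQ-Q^\perp UQ^\perp=1-2(P-Q)^2 .$$

Our hypothesis is $QUQ\ge2\eta Q$. The next lemma uses the standard geometry of two projections [10].

**Lemma 2** *The projection $Z$ onto $\operatorname{ran}P\cap\ker Q$ has rank at most $2\delta L$. Moreover $T+2Z\ge2\eta$ and $T+2Z\ge T^2$.*

**Proof.** The operator $PQ$ has rank $L+1$, which gives the rank bound. The contraction $T$ commutes with $P$ and $Q$. Hence $\operatorname{ran}Q+P\operatorname{ran}Q$ is spanned by eigenvectors of $T$ with eigenvalues in $[2\eta,1]$. Its orthogonal complement is $\operatorname{ran}Z\oplus(\ker P\cap\ker Q)$. On these two summands $T$ equals $-1$ and $1$, respectively. ∎

Let $\ell$ be the least power of two that is at least $\delta^{-1/8}$. Call a cell *thick* if a single group occupies at least a fraction $c_0$ of it, where $c_0$ is a small absolute constant.

**Lemma 3** *There is a union $X$ of $\ell$-arcs, with $|X|\lesssim\Lambda^{-3}$, such that every other $\ell$-arc contains at least $c_0\ell/4$ thick cells.*

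**Proof.** We start with Landau's trace argument [9]. For an $\ell$-arc $I$, the decay of the Dirichlet kernel gives the Hilbert–Schmidt bound

$$\|\mathbf 1_{I^c}Q\mathbf 1_I\|_{HS}^2\lesssim\log\ell. \tag{3}$$

The operator $B=Q\mathbf 1_IQ$ has trace at least $\ell$, and $\operatorname{tr}(B-B^2)$ is the left side of (3). So at least $\ell-C\eta^{-2}\log\ell\ge\ell/2$ of its eigenvalues are at least $1-\eta^2/4$. A unit vector $f$ in the span of the corresponding eigenvectors has $\|f\|_{I^c}\le\eta/2$, and hence $\langle U\mathbf 1_If,\mathbf 1_If\rangle\ge\eta$. The compression of $U$ to $L^2(I)$ therefore has at least $\ell/2$ positive eigenvalues.

The normalized restrictions $v=w_k\mathbf 1_I/\|w_k\|_I$ are eigenvectors of this compression, with eigenvalues $2\|w_k\|_I^2-1$. On their orthogonal complement it equals $-1$. Thus at least $\ell/2$ restrictions have $\|w_k\|_I^2>1/2$. For each of them,

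$$\langle Tv,v\rangle=\operatorname{Re}\langle Sv,Uv\rangle\le(2\|w_k\|_I^2-1)(2\|Qv\|^2-1)+2\|Qv\|_{I^c}.$$

Call such a $v$ exceptional if $\|Qv\|^2\le1/2$. In that case Lemma 2 gives $\eta\le\|Zv\|+\|Qv\|_{I^c}$. The restrictions, over all $k$ and $I$, are orthonormal. By (3), the total number of exceptional ones is therefore $\lesssim\eta^{-2}L(\delta+\ell^{-1}\log\ell)$.

Let $X$ consist of the arcs with more than $\ell/4$ exceptional restrictions. Then $|X|\lesssim\Lambda^7\delta^{1/8}\lesssim\Lambda^{-3}$. Every other arc carries at least $\ell/4$ restrictions with $\|Qv\|^2>1/2$.

For $f\in\operatorname{ran}Q$, the average over cells $J$ of $\sup_J|f|^2$ is $\lesssim\|f\|^2$, by the Sobolev and Bernstein inequalities. So if $G_k\cap I$ occupies less than a fraction $c_0$ of every cell, then $\|Qv\|^2\lesssim c_0$. For small $c_0$, each of our $\ell/4$ groups therefore makes some cell of $I$ thick. A cell can be counted at most $1/c_0$ times. ∎

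### 4.3. Averaging near the band edge

Put $K_j=2^{-|j|}\Lambda/12$ for $|j|\le n_0$, where $1\le K_{n_0}<2$. Place consecutive intervals $W_j=[u_j,u_{j+1}]$ of lengths $K_j$ inside $[\Lambda/4,\Lambda/2]$. Let $\mathbb E_j$ denote the average over positive $\xi\in(2\pi/L)\mathbb Z$ with $\log(1/\xi)\in W_j$, with probabilities proportional to $1/\xi$.

Each of these probabilities is $\lesssim\delta^{-1/2}/L$. The function $\varphi_j(x)=\mathbb E_je^{i\xi x}$ satisfies, for $|x|\le L/2$,

$$|\varphi_j(x)-1|\le e^{-u_j}|x|,\qquad|\varphi_j(x)|\lesssim\min(1,e^{u_{j+1}}/|x|),\qquad|\operatorname{Im}\varphi_j(x)|\lesssim1/K_j. \tag{4}$$

The second bound follows by summation by parts. The third follows from the uniform boundedness of the partial sums of $\sum\sin(mx)/m$.

Define

$$m(\omega)=\|Pe_\omega\|^2,\qquad g_\xi=e_{-\xi}Pe_{\pi+\xi},\qquad h_j^\pm=\mathbb E_jg_{\pm\xi},$$

$$a_j=\mathbb E_j[m(\pi-\xi)-m(\pi+\xi)],\qquad\varepsilon_j=|a_j|+\|h_j^+-h_j^-\|^2 .$$

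Note that $\varepsilon_j\lesssim1$ and

$$h_j^\pm(s)=\int P(s,t)\varphi_j(\pm(t-s))e_\pi(t),\qquad 
a_j=2\iint P(s,t)\operatorname{Im}\varphi_j(t-s)\sin\pi(t-s). \tag{5}$$

Inside the band, $\langle Te_\omega,e_\omega\rangle=2m(\omega)-1$. Outside it, $\langle Te_\omega,e_\omega\rangle=1-2m(\omega)$. Also $Ze_{\pi-\xi}=0$, and the rank bound gives $\mathbb E_j\|Ze_{\pi+\xi}\|^2\lesssim\delta^{1/2}$. Lemma 2 now yields

$$\eta+\mathbb E_j\big(\|Te_{\pi-\xi}\|^2+\|Te_{\pi+\xi}\|^2\big)\lesssim\varepsilon_j+\delta^{1/2},\qquad\mathbb E_jm(\pi+\xi)\le\tfrac12+C\delta^{1/2}. \tag{6}$$

It is therefore enough to prove $\varepsilon_0\lesssim\Lambda^{-3}$. We do this by a recursion over the intervals $W_j$.

Fix $|j|\le n_0-2$ and write

$$K=K_j,\qquad\theta=e^{-K/4},\qquad\varepsilon=\varepsilon_{j-2}+\varepsilon_j+\varepsilon_{j+2}+K^{-3}\lesssim1 .$$

Both $|X|$ and every fixed positive power of $\delta$ or $\theta$ are $\lesssim K^{-3}$.

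Let $\ell_1,\ell_2$ be the least powers of two that are at least the exponentials of the midpoints of $W_{j-1},W_{j+1}$, respectively. The partitions into $\ell$-, $\ell_1$- and $\ell_2$-arcs are nested, and

$$\max\{e^{u_{j-1}}/\ell_1,\ \ell_1e^{-u_j},\ e^{u_{j+1}}/\ell_2,\ \ell_2e^{-u_{j+2}}\}\le2\theta. \tag{7}$$

We shall use the following *localization bound*. In the integrals (5), pairs $(s,t)$ in different $\ell_2$-arcs contribute $O(\theta^{1/2})$, in norm or in absolute value. Indeed, let $\Delta(t)$ be the distance from $t$ to the endpoints of its arc. For such pairs, (4) bounds $|\varphi_j(t-s)|$ by $C\min(1,\theta\ell_2/\Delta(t))$. This function has norm $O(\theta^{1/2})$, and the kernel $|P(s,t)|$ defines a contraction. The same holds for $\varphi_{j-2}$ and $\ell_1$-arcs.

### 4.4. The response is close to a sinusoid

For a subset $V$ of a cell, of Lebesgue measure $v$, and any phase $\vartheta$,

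$$L\int_V\cos^2(\pi t+\vartheta)\gtrsim v^3. \tag{8}$$

**Lemma 4** *There is a function $z$ of modulus one, constant on $\ell_2$-arcs, such that $p=\operatorname{Re}(\bar ze_\pi)$ satisfies*

$$\|h_i^+-zp\|_{X^c}^2\lesssim\varepsilon,\qquad i=j-2,\ j .$$

**Proof.** Let $i\in\{j-2,j,j+2\}$. We have $2g_{\pm\xi}-e_\pi=e_{\mp\xi}Ue_{\pi\pm\xi}$. Moreover $Q^\perp Ue_{\pi+\xi}=-Te_{\pi+\xi}$ and $QUe_{\pi-\xi}=Te_{\pi-\xi}$. By (6), up to errors of squared norm $O(\varepsilon)$:

- $2h_i^+-e_\pi$ has spectrum in $[-\pi-e^{-u_i},\pi]$;
- $2h_i^--e_\pi$ has spectrum outside $[-\pi+e^{-u_i},\pi]$.

Since $\|h_i^+-h_i^-\|^2\le\varepsilon$, spectral projection gives a polynomial $\gamma_i$, with frequencies in $[-e^{-u_i},e^{-u_i}]$ and $\|\gamma_i\|\le1$, such that

$$\|e_\pi+\gamma_ie_{-\pi}-2h_i^+\|^2\lesssim\varepsilon. \tag{9}$$

Replace $\gamma_{j-2},\gamma_j$ by their averages over $\ell$-arcs, and $\gamma_{j+2}$ by its averages over $\ell_2$-arcs. Also freeze the factor $e_{-\xi}$ in $g_\xi$ on each $\ell$-arc $I$. This replaces $h_i^+$ by a function that is a constant multiple of $w_k$ on every $G_k\cap I$. All these changes have norm $O(\delta^{1/8}+\theta)$, so (9) persists.

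Suppose that $V$ occupies at least a fraction $c_0$ of a cell, that $w$ is real, and that $\alpha,\beta,\lambda\in\mathbb C$. Then

$$L\int_V|\alpha e_\pi+\beta e_{-\pi}-\lambda w|^2\gtrsim(|\alpha|-|\beta|)^2 .$$

To see this, multiply by a unimodular constant to make $\lambda$ real. The imaginary part is then a sinusoid of amplitude at least $\big||\alpha|-|\beta|\big|$, and (8) applies.

Use this inequality on the thick cells. Apply it first to (9) with $i=j+2$, and then to differences of two instances of (9), for which $\alpha=0$. The $\gamma_i$ are constant on $\ell$-arcs, so Lemma 3 gives

$$\big\||\gamma_{j+2}|-1\big\|_{X^c}^2+\|\gamma_i-\gamma_{j+2}\|_{X^c}^2\lesssim\varepsilon .$$

Choose $z^2=\gamma_{j+2}/|\gamma_{j+2}|$, with $z=1$ where $\gamma_{j+2}=0$. Since $e_\pi+z^2e_{-\pi}=2zp$, the lemma follows from (9). ∎

### 4.5. The distant parts of the groups

For $t\in G_k\cap I$, where $I$ is an $\ell_1$-arc, put $\mu(t)=\|w_k\|_I^2$. Put $\mu=0$ outside all groups. Each group has at most one piece $G_k\cap I$ on which $\mu>1/2$. Call this piece $H_k$, and let $H_k$ be empty if there is none. Define

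$$F_k=G_k\setminus H_k,\quad H=\bigcup_kH_k,\quad F=H^c,\quad b_k=\int_{F_k}|w_k|,\quad n_k=\|w_k\|_{F_k}|G_k|^{1/2}.$$

Note that $b_k\le n_k$. Let $d(t)$ be the fraction of the cell containing $t$ that is occupied by $F$.

**Lemma 5** *We have $\|p\|_F^2+\int d^3\lesssim\varepsilon$ and $|F|+\sum_kn_k^2\lesssim\varepsilon^{1/3}$.*

**Proof.** Let $P'$ have the kernel $P(s,t)\operatorname{Re}\varphi_{j-2}(t-s)$, restricted to pairs in a common $\ell_1$-arc. By localization, $P'e_\pi$ is within $O(\theta^{1/2})$ of $(h_{j-2}^++h_{j-2}^-)/2$. By Lemma 4, the function

$$r=|P'e_\pi-zp|\mathbf 1_{X^c}+\mathbf 1_X$$

therefore has $\|r\|^2\lesssim\varepsilon$.

The kernel is real and $z$ is constant on $\ell_1$-arcs, so $\operatorname{Re}(\bar zP'e_\pi)=P'p$. Hence $|p|\le|P'p|+r$. The operator $P'$ acts separately on each piece $G_k\cap I$, with norm at most the value of $\mu$ there, and it vanishes outside the groups. Taking norms on each piece and summing squares gives

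$$\|(1-\mu)p\|^2\le\|r\|^2\lesssim\varepsilon .$$

Since $\mu\le1/2$ on $F$, this and (8) prove the first assertion.

For $x>0$, split the circle according to whether $|p|\le x$. The Cauchy–Schwarz inequality gives

$$\int(1-\mu)\lesssim x+\varepsilon^{1/2}\Big(\int_{|p|>x}p^{-2}\Big)^{1/2}\lesssim x+(\varepsilon/x)^{1/2}.$$

Take $x=\varepsilon^{1/3}$. The second assertion follows because $|F|\le2\int(1-\mu)$ and $\sum n_k^2\le\int_H(1-\mu)+|F|$. ∎

The set $F$ is thus small. We must also control the weights on it.

**Lemma 6** *We have $\sum_kb_k\|p\|_{H_k}\lesssim\varepsilon^{2/3}$.*

**Proof.** Write $\mathbb E=\mathbb E_j$. Choose $t_k$ in the $\ell_1$-arc of $H_k$, or arbitrarily if $H_k$ is empty. Put

$$y_k(\xi)=e^{-i\xi t_k}\langle e_{\pi+\xi},w_k\rangle,\qquad Y=\mathbb E\int_F|g_\xi|=\sum_kb_k\mathbb E|y_k|,\qquad f_\xi=g_\xi-zp .$$

We first show that $Y\lesssim\varepsilon^{2/3}$.

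By (7), $y_k(\xi)$ differs from the constant $y_k^0=\int_{H_k}w_ke_\pi$ by at most $b_k+2\theta|G_k|^{1/2}$. Therefore

$$\operatorname{Var}y_k=\mathbb E\big[(y_k-\mathbb Ey_k)\overline{(y_k-y_k^0)}\big]\le2(b_k+2\theta|G_k|^{1/2})\,\mathbb E|y_k| .$$

Since $\sum|y_k|^2\le1$ and $\sum|G_k|\le1$, these variances sum to at most $2Y+4\theta$. Also $\|g_\xi-\sum y_kw_k\|_H\le2\theta$. Hence $\mathbb E\|g_\xi-h_j^+\|_H^2\lesssim Y+\theta$, and Lemma 4 gives

$$\mathbb E\|f_\xi\|_{H\setminus X}^2\lesssim Y+\varepsilon. \tag{10}$$

On the whole circle, $\|p\|^2=1/2$ and $\langle h_j^+,zp\rangle=1/2+O(\varepsilon^{1/2})$. By (6),

$$\mathbb E\|f_\xi\|^2=\mathbb Em(\pi+\xi)-2\operatorname{Re}\langle h_j^+,zp\rangle+\tfrac12\lesssim\varepsilon^{1/2}. \tag{11}$$

Next we use the fact that $f_\xi$ is nearly band-limited. Let $\mathcal K$ be a fixed smooth, compactly supported Fourier multiplier equal to 1 on $[-4,4]$. As in Lemma 4, $\|(1-\mathcal K)g_\xi\|\lesssim\|Te_{\pi+\xi}\|$. On each $\ell_2$-arc, $zp$ is a bounded combination of $e_\pi$ and $e_{-\pi}$. The rapid decay of the kernel of $\mathcal K$ thus gives $\|(1-\mathcal K)(zp)\|^2\lesssim1/\ell_2$. Consequently

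$$\mathbb E\|f_\xi-\mathcal Kf_\xi\|^2\lesssim\varepsilon. \tag{12}$$

The same decay gives $\int_F|\mathcal Kf_\xi|\lesssim\int q|f_\xi|$, where $q$ takes on a cell $J$ the value

$$\sum_{J'}(1+\operatorname{dist}(J,J'))^{-2}\,d|_{J'} .$$

We have $q\lesssim1$. By Young's inequality and Lemma 5, $\int q^3\lesssim\varepsilon$. Hence

$$\|q\|\lesssim\varepsilon^{1/3},\qquad\|q\|_{F\cup X}^2\lesssim\int d\,q^2+|X|\lesssim\varepsilon .$$

Combining these bounds with Lemma 5 and (10)–(12),

$$\begin{aligned}
Y&\lesssim|F|^{1/2}\big(\|p\|_F+\mathbb E\|f_\xi-\mathcal Kf_\xi\|\big)+\|q\|\,\mathbb E\|f_\xi\|_{H\setminus X}+\|q\|_{F\cup X}\,\mathbb E\|f_\xi\|\\
&\lesssim\varepsilon^{2/3}+\varepsilon^{1/3}(Y+\varepsilon)^{1/2}+\varepsilon^{3/4}.
\end{aligned}$$

Since $\varepsilon\lesssim1$, this implies $Y\lesssim\varepsilon^{2/3}$.

Finally, Lemma 4 and the bound on $|X|$ give $|p|\le|h_j^+|+r'$ with $\|r'\|^2\lesssim\varepsilon$. Since $\|h_j^+\|_{H_k}\le\mathbb E|y_k|$,

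$$\sum_kb_k\|p\|_{H_k}\le Y+\Big(\sum_kn_k^2\Big)^{1/2}\|r'\|\lesssim\varepsilon^{2/3}.\qquad∎$$

### 4.6. Completion of the proof of Theorem 1

By (5), both $h_j^+-h_j^-$ and $a_j$ involve only $\operatorname{Im}\varphi_j(t-s)$. By (4) and (7), this factor is $O(\theta)$ when $s,t\in H_k$, and it is always $O(1/K)$. On $G_k$ we therefore have

$$|h_j^+-h_j^-|\lesssim|w_k|\Big(\theta|G_k|^{1/2}+K^{-1}b_k+K^{-1}\mathbf 1_{F_k}|G_k|^{1/2}\Big).$$

Lemma 5 gives $\|h_j^+-h_j^-\|^2\lesssim\theta^2+K^{-2}\varepsilon^{1/3}$.

In $a_j$, the pairs in a common $H_k$ contribute $O(\theta)$, and the pairs in different $\ell_2$-arcs contribute $O(\theta^{1/2})$. Within an $\ell_2$-arc, $p$ is a single sinusoid, so $|\sin\pi(t-s)|\le|p(s)|+|p(t)|$. By symmetry it is enough to keep $|p(s)|$. The remaining pairs have either $s\in F_k$, $t\in G_k$, or $s\in H_k$, $t\in F_k$. By Lemmas 5 and 6,

$$|a_j|\lesssim\theta^{1/2}+K^{-1}\sum_k\big(n_k\|p\|_{F_k}+b_k\|p\|_{H_k}\big)\lesssim\theta^{1/2}+K^{-1}\varepsilon^{2/3}.$$

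We have proved, for $|j|\le n_0-2$, that

$$K^3\varepsilon_j\lesssim1+(K^3\varepsilon)^{1/3}+(K^3\varepsilon)^{2/3}. \tag{13}$$

Let $x_*=1+\max_{|j|\le n_0}K_j^3\varepsilon_j$. The lengths $K_{j\pm2}$ are within a factor 4 of $K_j$, so $K^3\varepsilon\lesssim x_*$. For $|j|\ge n_0-1$ we have $K_j<4$, and hence $K_j^3\varepsilon_j\lesssim1$. Thus (13) gives $x_*\lesssim x_*^{2/3}$, that is, $x_*\lesssim1$.

In particular $\varepsilon_0\lesssim K_0^{-3}\lesssim\Lambda^{-3}$. By (6), $\eta\lesssim\Lambda^{-3}$, which completes the proof. ∎
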